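# Quantum Robust Inner Minimization with Optimal Query Complexity in Accuracy, Confidence and Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Bellman backup is the minimum of $N$ expected returns. Lee, Kim and Yoon (2026) compute it to accuracy $\varepsilon$, with failure probability $\delta$, using $\tilde O(\sqrt N\varepsilon^{-1}\log(1/\delta))$ quantum queries, and Bae (2026) removes the hidden logarithms. *Is this product the true cost of a reliable backup?* We show that it is not. When one-step returns have standard deviation at most $\sigma$, the query complexity is

$$\Theta\Big(\frac{\sigma}{\varepsilon}\Big(\sqrt{N\log(1/\delta)}+\log(2N)\log(1/\delta)\Big)\Big),$$

with universal constants. We also determine the complexity of a batch of backups, where the usual union-bound logarithm disappears. The algorithm rests on an optimal method for running any quantum query algorithm on unreliable numerical estimates. The lower bound uses complex analysis to show that the second term is unavoidable.

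## 1. Introduction

Robust reinforcement learning (RRL) trains a policy against the least favorable model in an uncertainty set. Every update therefore contains an inner minimization over $N$ candidate models. The value of each candidate is an expectation, which must itself be estimated.

Quantum robust inner minimization (QRIM) of Lee et al. (2026) places amplitude estimation inside quantum minimum finding. Their main result, Proposition 4.6, bounds the cost by $\tilde O(\sqrt N k/\varepsilon)$ for normalized returns. Here and throughout,

$$k:=\ln(1/\delta).$$

The best general bound we know is $O(\sqrt Nk/\varepsilon)$, obtained by taking the median of $O(k)$ runs of the algorithm of Bae (2026). It is optimal for constant $\delta$. Training, however, uses many backups, so each must fail with small probability. This raises a question: *what does high confidence cost when search and estimation are nested?*

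Search alone pays a factor $\sqrt k$ for confidence, and estimation alone pays a factor $k$. The nested problem behaves like neither. As an example, fix $\varepsilon$ and take $\delta=2^{-N}$. Searching exact values costs $\Theta(N)$ queries, and so does estimating one candidate. The bound above gives $O(N^{3/2})$ for the nested problem. We show that the answer is $\Theta(N\log N)$.

Our contributions are the following.

- We prove that $J$ backups, all correct with probability $1-\delta$, have query complexity $\Theta\big(\frac\sigma\varepsilon(J\sqrt N+\sqrt{JNk}+k\log(2JN))\big)$ (Theorem 4.6).
- We run any $d$-query algorithm on bounded-error numerical estimates with $O(d+k\log(2d))$ estimator calls, which is optimal (Proposition 4.2).
- We reduce the cost of minimum finding from arbitrary estimators from $O(\sqrt Nk+k^2)$ calls (Bae, 2026) to $O(\sqrt{Nk}+k\log(2N))$ (Proposition 4.4).

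## 2. Related Work

### 2.1. Robust and quantum reinforcement learning

Rectangular robust Markov decision processes (MDPs) are due to Iyengar (2005) and Nilim & El Ghaoui (2005). Wang et al. (2021a) studied planning with a quantum generative model. Doriguello (2026) improved their bounds by nesting variance-sensitive mean estimation inside maximum finding, with polylogarithmic overhead. Lee et al. (2026) apply nested estimation and search to the uncertainty set.

### 2.2. Quantum minimum finding

For exact values, minimum finding takes $O(\sqrt N)$ queries (Dürr & Høyer, 1996). Small-error search takes $\Theta(\sqrt{Nk})$ queries for $k\le N$ (Buhrman et al., 1999), and Furrow (2006) gives this expected cost for minimum finding.

For estimated values, Wang et al. (2021b) and Gao et al. (2024) obtain quadratic speed-ups with logarithmic losses. Bae (2026) is optimal at constant confidence. Mande & de Wolf (2023) prove the separate lower bounds $\Omega(\sqrt N/\varepsilon)$ and $\Omega(k/\varepsilon)$ for the corresponding phase problems. In the more general problem of ground-energy estimation with a guiding state, the multiplicative factor $k$ is necessary (Somma & de Wolf, 2026). Our result shows that labeled candidates avoid it.

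### 2.3. Techniques we build on

Validating an estimate by a polynomial filter on its rank comes from Bae (2026). Our filter uses the classical convolution windows of Ingham (1934). Estimates are kept consistent by the compressed oracle of Zhandry (2019), in the non-uniform form of Czajkowski et al. (2019).

Lemma A.2 combines linear combinations of unitaries (Berry et al., 2015) with a clock as used for transducers (Belovs et al., 2024). Related constructions, including flat clocks, appear in Low (2026) and An et al. (2026). The lower bounds build on the polynomial method, the adversary method (Ambainis, 2002), and the classical logarithmic growth of the Hilbert transform on $\ell_\infty^N$.

## 3. Preliminaries

### 3.1. Robust MDPs under rectangular uncertainty

Let $\mathcal S$ and $\mathcal A$ be the state and action sets, $\gamma$ the discount factor, and $V$ a value function. Each pair $(s,a)$ has $N$ candidate models $(P_i,r_i)$. Define

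$$g_i(s,a;V)=\mathbb E_{s'\sim P_i(\cdot|s,a)}[r_i(s,a,s')+\gamma V(s')],$$
$$Q^{\rm rob}(s,a;V)=\min_i g_i(s,a;V),\qquad (T_{\rm rob}V)(s)=\max_aQ^{\rm rob}(s,a;V).$$

### 3.2. Quantum-accessible environment and basic propositions

**Definition 3.1** (Quantum-accessible environment). Given $(s,a,i)$, the unitary $U_P$ prepares $\sum_{s'}\sqrt{P_i(s'|s,a)}\,|s'\rangle$. The unitaries $U_R$ and $U_V$ write $r_i(s,a,s')$ and $V(s')$ into registers. A *query* is a controlled use of one of these unitaries or its inverse, with arguments in superposition. All query counts are worst-case.

The amplitude-encoding unitary $\mathcal G_i$ counted by Lee et al. costs $O(1)$ such queries.

**Definition 3.2** (Estimator). An *$\varepsilon$-estimator* for finitely many reals $(g_\nu)$ is a unitary $E=\sum_\nu|\nu\rangle\langle\nu|\otimes E_\nu$ such that measuring an output register of $E_\nu|0\rangle$ gives $Y_\nu$ with $\Pr[|Y_\nu-g_\nu|\le\varepsilon]\ge2/3$. A *call* is a controlled use of $E$ or $E^\dagger$.

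**Proposition 3.3** (Mean estimation; Kothari & O'Donnell, 2023). *Given controlled access to a unitary that samples a real random variable of standard deviation $\sigma$, and to its inverse, $O(n)$ uses estimate the mean within $\sigma/n$ with probability at least $2/3$.*

**Proposition 3.4** (Exact search; Brassard et al., 2002). *For known $1\le t\le n$, there is an $O(\sqrt{n/t})$-query algorithm that finds a marked item with certainty whenever exactly $t$ of $n$ items are marked.*

Let $\mathsf T_t$ denote the Chebyshev polynomial of degree $t$.

**Proposition 3.5** (Chebyshev sequences; Gilyén et al., 2019). *Let $S$ be unitary, $|\alpha\rangle$ an ancilla state, $M=\langle\alpha|S|\alpha\rangle$, and $Z=2|\alpha\rangle\langle\alpha|-I$. For odd $q$,*

$$\langle\alpha|S(ZS^\dagger ZS)^{(q-1)/2}|\alpha\rangle=\mathsf T_q(M),$$

*where $M^{2j+1}$ is read as $(MM^\dagger)^jM$. If $S$ is Hermitian, then $\langle\alpha|(ZS)^t|\alpha\rangle=\mathsf T_t(M)$ for every $t\ge0$.*

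We always take $0<\delta\le1/3$, so $k>1$.

## 4. Methodology

**Assumption 4.1** (Variance bound). Every one-step return $r_i(s,a,s')+\gamma V(s')$ has standard deviation at most a known $\sigma>0$.

Lee et al. assume that returns lie in an interval $[L,U]$. Their assumption implies ours with $\sigma=(U-L)/2$.

Our main tool replaces an estimator by a fixed table whose entries are all accurate. Making each call reliable by repetition would cost $O(d(k+\log d))$ calls for $d$ table queries. We pay for reliability only once.

**Proposition 4.2** (Accurate-table simulation). *Let $E$ be an $\varepsilon$-estimator for $(g_\nu)$, and let $\mathcal B$ be a quantum algorithm making at most $d\ge1$ queries to a table of numbers. There is an algorithm with*

$$O(d+k\log(2d))$$

*calls to $E$ whose output is within total variation distance $\delta$ of the output of $\mathcal B$ on a random table $X$. This table satisfies $|X_\nu-g_\nu|\le\varepsilon$ for all $\nu$ with probability one.*

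The proof is in Appendix B.1. It reweights each estimate by a smooth function of its rank, which suppresses inaccurate outcomes. Ranks are uniformly distributed, so the reweighted state has known norm. The reflection that prepares this state is a combination of circuits that are cheap on average, and all such reflections share one query budget.

### 4.1. Main algorithm

Algorithm 1 handles the $J$ pairs of a training batch together. The case $J=1$ replaces one QRIM call.

> **Algorithm 1** Batched robust backup
> 1. Use Proposition 3.3 to build an $(\varepsilon/2)$-estimator for the $JN$ values $g_i(s,a;V)$.
> 2. Run Algorithm 2 through Proposition 4.2, with one group for each pair $(s,a)$.
> 3. Return each group's record and its index.

### 4.2. Inner minimization

It remains to minimize over an exact table. Pad each group with $+\infty$ to size $2^{l_*}<2N$, and break ties by index.

> **Algorithm 2** Minima of $J$ groups
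> 1. Order each group independently and uniformly at random. Read its first entry as its *record*.
> 2. For $l=1,\dots,l_*$:
>    - Among the first $2^l$ entries of each group, mark those below that group's record.
>    - Search all groups together for every marked entry, assuming there are at most $b_l=\lceil4(J+k+l_*-l+1)\rceil$.
>    - Read the entries found and update the records.

**Proposition 4.3** (Exact tables). *Algorithm 2 finds all $J$ minima with probability at least $1-\delta/4$ using $O(\sqrt{JN(J+k)})$ table queries.*

**Proposition 4.4** (Arbitrary estimators). *Given an $\varepsilon$-estimator for $J$ groups of $N$ numbers,*

$$O\big(J\sqrt N+\sqrt{JNk}+k\log(2JN)\big)$$

*calls suffice to return, for every group, its minimum within $\varepsilon$ and a $2\varepsilon$-optimal index. All outputs are simultaneously correct with probability at least $1-\delta$.*

Both proofs are in Appendix B.2.

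### 4.3. Outer maximization interface

Algorithm 1 supplies the same robust targets as QRIM, so the outer learner needs no change. Since Proposition 4.4 accepts any estimator, it also accelerates the maximization over actions.

**Corollary 4.5** (Robust Bellman operator). *Under Assumption 4.1, for $\varepsilon\le\sigma$, the vector $T_{\rm rob}V$ can be computed within $\varepsilon$ in sup norm, with probability at least $1-\delta$, using*

$$O\Big(\frac{\sigma\sqrt N}{\varepsilon}\Big(|\mathcal S|\sqrt{|\mathcal A|}+\sqrt{|\mathcal S||\mathcal A|k}+k\log(2|\mathcal S||\mathcal A|)\Big)\Big)$$

*queries.*

The proof is in Appendix B.2.

### 4.4. Computational complexity

**Theorem 4.6** (Optimal query complexity). *Let $J,N\ge1$, $0<\varepsilon\le\sigma/32$ and $0<\delta\le1/3$. Under Assumption 4.1, consider estimating $Q^{\rm rob}$ within $\varepsilon$ at $J$ distinct state–action pairs, with all estimates correct with probability at least $1-\delta$. The worst-case quantum query complexity of this task is*

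$$\Theta\Big(\frac\sigma\varepsilon\Big(J\sqrt N+\sqrt{JN\log(1/\delta)}+\log(2JN)\log(1/\delta)\Big)\Big),$$

*with universal constants. Algorithm 1 attains the bound and also returns an $\varepsilon$-optimal candidate for each pair. For $J=1$ and $N\ge2$, the lower bound holds even if only such a candidate is required.*

Appendix B.2 proves the upper bound, and Appendix B.3 proves the lower bound.

*Remark 4.7.* For one backup with normalized returns, the gain over $O(\sqrt Nk/\varepsilon)$ is a factor of order $\min\{\sqrt k,\sqrt N/\log(2N)\}$. For a batch, the cost per backup is $O(\sigma\sqrt N/\varepsilon)$ whenever $k=O(1+J/\log(2JN))$.

*Remark 4.8.* If only the unitaries $\mathcal G_i$ are available, amplitude estimation (Brassard et al., 2002) can serve as the estimator, and the theorem holds with $\sigma=(U-L)/2$. Also, taking $J=d$, $N=1$ and constant $\sigma/\varepsilon$ shows that Proposition 4.2 is optimal for all $d$ and $k$.

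## 5. Limitation

These results concern queries. The construction uses a large workspace and large constants, and we make no claim about gate counts or hardware performance. We do not claim that Corollary 4.5 is tight in every regime. Theorem 4.6 settles the cost of a batch of backups, but not the cost of solving a robust MDP from start to finish.

## 6. Conclusion

We determined the quantum query complexity of robust inner minimization up to constant factors, jointly in the number of candidates, accuracy, variance, confidence and batch size. For a single backup, confidence multiplies the search cost only by $\sqrt{\log(1/\delta)}$. It also adds a term proportional to $\log(2N)\log(1/\delta)$, which no algorithm can avoid.

## A. Detailed Construction of the Quantum Subroutines

The letter $C$ denotes universal constants, which may change from line to line.

### A.1. The rank filter

**Lemma A.1.** *There is a universal $n_0$ with the following property. For integers $n\ge n_0$ and $1\le B\le n$, put*

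$$H=\sum_{j=1}^n\frac1{\max(j,B)}\in[1,\,1+\ln(n/B)],\qquad b=\frac1{6eH}.$$

*There is a real polynomial $f=\sum_{t\ge0}w_t\mathsf T_t$ such that*

1. $\int_0^1f(2u-1)^2\,du=1$;
2. $|f(x)|\le Ce^{-n}$ *for* $1/3\le|x|\le1$;
3. $\sum_t|w_t|\le C$ *and* $\sum_t|w_t|(1+t)e^{bt}\le Ce^B$.

*Proof.* Let $\kappa$ be the convolution of $n+3$ centered uniform probability densities. Three have half-width $1/18$. The others have half-widths $1/(6H\max(j,B))$ for $j=1,\dots,n$. Then $\kappa$ is even, continuous and supported in $[-1/3,1/3]$.

A uniform density of half-width $\ell$ has Fourier transform $\sin(\ell t)/(\ell t)$. Hence, for $t>0$,

$$|\hat\kappa(t)|\le \frac{C}{(1+t)^{3}}\prod_{j=1}^n\min\Big\{1,\frac{\max(j,B)}{e\,bt}\Big\}.$$

If $B\le bt\le n$, the first $\lfloor bt\rfloor$ factors are at most $1/e$. So the product is at most $e^{B-bt}$ whenever $bt\le n$, the case $bt<B$ being trivial. If $bt>n$, the product is at most $e^{-n}$.

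Put $f_0(x)=\kappa(\arcsin x)$, which vanishes for $|x|\ge1/3$. For $\theta\in[0,\pi]$, the value $f_0(\cos\theta)$ equals the $2\pi$-periodization of $\kappa(\theta-\pi/2)+\kappa(\theta+\pi/2)$. Therefore

$$f_0(\cos\theta)=\frac1\pi\sum_{t\in\mathbb Z}\hat\kappa(t)\cos(t\pi/2)\cos(t\theta),$$

and the $t$-th Chebyshev coefficient of $f_0$ has modulus at most $|\hat\kappa(t)|$.

Truncate the series to $bt\le n$. This changes $f_0$ by at most $Ce^{-n}$ on $[-1,1]$, and the truncation satisfies properties 2 and 3. Moreover,

$$\Big(\int_0^1f_0(2u-1)^2du\Big)^{1/2}\ge\frac12\int\kappa(v)\cos v\,dv>0.47.$$

For large $n_0$ the truncation has norm at least $0.4$. Dividing by this norm gives property 1 and changes only the constants. ∎

### A.2. One query budget for many linear combinations

**Lemma A.2.** *Let $A=\sum_jc_j\langle0|C_j|0\rangle$ be a finite sum with known $c_j\ge0$. Here $|0\rangle$ is an ancilla state, and $C_j$ is a known circuit with at most $\tau_j\ge1$ oracle calls. Suppose that*

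$$\sum_jc_j\le\lambda_0,\qquad\sum_jc_j\tau_je^{\beta\tau_j}\le K,\qquad\|A-\hat A\|\le\eta,$$

*where $\lambda_0$ is a universal constant, $0<\beta\le1$, $K\ge2$, and $\hat A$ is unitary. Let $|\Phi\rangle$ be prepared by known unitaries and $d$ uses of $\hat A$. For every $n\ge1$, one can prepare $|\Phi\rangle$, together with a fixed ancilla state, to error $O(d\eta+e^{-n}/\beta)$ using*

$$O\Big(\frac{d\ln(1+\beta K^C)+n}{\beta}\Big)$$

*oracle calls.*

*Proof.* **Step 1: a variable that counts calls.** Fix a constant $q\equiv1\pmod4$ with $\lambda:=1/\sin(\pi/(2q))\ge\lambda_0$. Add terms $I$ and $-I$, with equal weights and $\tau_j=1$, so that $\sum_jc_j=\lambda$. Put $p_j=c_j/\lambda$. Then

$$K':=\sum_jp_j\tau_je^{\beta\tau_j}\le K+e\le K^3.$$

Let $|\alpha\rangle=\sum_j\sqrt{p_j}|j\rangle|0\rangle$ and $Z=2|\alpha\rangle\langle\alpha|-I$. For $z\in\mathbb C$ define

$$S(z)=\sum_jz^{\tau_j}|j\rangle\langle j|\otimes C_j,\qquad S^\sharp(z)=\sum_jz^{\tau_j}|j\rangle\langle j|\otimes C_j^\dagger,$$
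$$W(z)=\langle\alpha|S(z)\big(ZS^\sharp(z)ZS(z)\big)^{(q-1)/2}|\alpha\rangle.$$

For $|z|=1$, $W(z)$ is a block of a unitary, so $\|W(z)\|\le1$. Proposition 3.5 gives $W(1)=\mathsf T_q(A/\lambda)$. Since $\mathsf T_q(1/\lambda)=1$, we have $\mathsf T_q(\hat A/\lambda)=\hat A$. As $q$ is constant, $\|W(1)-\hat A\|=O(\eta)$.

**Step 2: a tail bound.** Expand each $Z$ in $W(z)$. This gives a combination, of total absolute weight $3^{q-1}$, of products of at most $q$ factors. Each factor has the form $\sum_jp_jz^{r\tau_j}M_j$ with $r\le q$ and $\|M_j\|\le1$.

For $|z|\le e^{\beta/q}$, such a factor has norm at most $K'$. When $z$ moves radially from modulus $1$ to modulus $e^{\beta/q}$, the factor changes by at most $\sum_jp_j(e^{\beta\tau_j}-1)\le\beta K'$. Telescoping the products gives

$$\|W(z)\|\le1+3^{q}q\beta K'^{\,q}\le1+\beta K^C\qquad(|z|=e^{\beta/q}).$$

Replace every $\hat A$ in the given circuit by $W(z)$, and call the resulting vector $F(z)=\sum_mF_mz^m$. Then $\|F(1)-\Phi\|=O(d\eta)$. Cauchy's estimate gives $\|F_m\|\le(1+\beta K^C)^de^{-\beta m/q}$. With $m_0=\lceil q(d\ln(1+\beta K^C)+n)/\beta\rceil$, we obtain

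$$\Big\|\sum_{m\le m_1}F_m-\Phi\Big\|\le\xi:=O(d\eta+e^{-n}/\beta)\qquad\text{for all }m_1\ge m_0.\tag{1}$$

**Step 3: preparing the partial sums.** Give each copy of $W$ its own ancilla. Before projection onto the states $|\alpha\rangle$, the circuit produces

$$U_{qd}S_{qd}(z)\cdots U_1S_1(z)U_0|0\rangle=\sum_m\Psi_mz^m.$$

Each $U_\ell$ is a known unitary, and each $S_\ell$ is a copy of $S$ or $S^\sharp$. The projection maps $\Psi_m$ to $F_m$. Pad each $C_j$ and $C_j^\dagger$, and cut it into exactly $\tau_j$ slices with at most one call each.

Set $\Lambda=4m_0$. Add a position register with values $\mathrm{in}_r$ and $\mathrm{out}_r$ for $1\le r\le\Lambda$, and $(\ell,t)$ for $1\le\ell\le qd$ and $1\le t\le\max_j\tau_j$. At position $(\ell,t)$, allow only states in which the selector $j$ of $S_\ell$ has $\tau_j\ge t$.

One *round* first applies, at each position $(\ell,t)$, slice $t$ of branch $j$ of $S_\ell$. This takes two controlled calls, one to the oracle and one to its inverse. The round then makes the following moves:

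- $\mathrm{in}_r\to\mathrm{in}_{r-1}$ for $r>1$, and $\mathrm{in}_1\to(1,1)$ while applying $U_0$;
- $(\ell,t)\to(\ell,t+1)$ if $\tau_j>t$;
- $(\ell,t)\to(\ell+1,1)$ while applying $U_\ell$ if $\tau_j=t$, where $(qd+1,1)$ means $\mathrm{out}_1$;
- $\mathrm{out}_r\to\mathrm{out}_{r+1}$ for $r<\Lambda$, and $\mathrm{out}_\Lambda\to\mathrm{in}_\Lambda$.

These moves define a unitary on the allowed space, because in the third move $j$ determines $t$.

Start from $\Lambda^{-1/2}\sum_r|\mathrm{in}_r\rangle|0\rangle$ and run $\Lambda$ rounds. A branch that starts at $\mathrm{in}_r$ and has $m$ slices reaches $\mathrm{out}_1$ after round $r+m$. The final component at $\mathrm{out}_{r'}$ is therefore

$$\Lambda^{-1/2}\sum_{m\le\Lambda-r'}\Psi_m.$$

Call a state *good* if its position is $\mathrm{out}_{r'}$ with $r'\le m_0$ and every ancilla is in $|\alpha\rangle$. By (1), the good component is within $\xi/2$ of $\frac12|u\rangle|\Phi\rangle$ for a fixed unit vector $|u\rangle$. One round of amplitude amplification sends amplitude $\sin\theta$ to $\sin3\theta$. It therefore produces $|u\rangle|\Phi\rangle$ to error $O(\xi)$. The total number of calls is $O(\Lambda)$. ∎

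## B. Proofs

### B.1. Accurate-table simulation (Proposition 4.2)

*Proof.* Put $n=\lceil k+\ln d\rceil+C_0$ for a large universal integer $C_0$, and put $B=\lceil n/d\rceil$. Take $f,w_t,H,b$ from Lemma A.1. Then $H\le1+\ln d$.

**Filtering by rank.** Attach to $E_\nu|0\rangle$ a uniform superposition over $M$ tie-breaking labels, and call the result $|\phi_\nu\rangle$. Order pairs (estimate, label) lexicographically. Let $R_\nu(y,\ell)$ be the probability that a fresh pair is at most $(y,\ell)$. View $R_\nu$ as a diagonal operator and define

$$|\psi_\nu\rangle=f(2R_\nu-1)|\phi_\nu\rangle.$$

Each pair has probability at most $1/M$. Thus $\|\psi_\nu\|^2$ is a Riemann sum of mesh at most $1/M$ for $\int_0^1f(2u-1)^2du=1$. Choose $M$, depending only on $f$, so that $|\|\psi_\nu\|^2-1|\le e^{-n}$. This choice costs no calls.

If $y<g_\nu-\varepsilon$, then $R_\nu(y,\ell)\le1/3$. If $y>g_\nu+\varepsilon$, then $R_\nu(y,\ell)\ge2/3$. By Lemma A.1, the inaccurate part of $\psi_\nu$ has norm $O(e^{-n})$. Its normalized accurate part $\hat\psi_\nu$ therefore satisfies $\|\hat\psi_\nu-\psi_\nu\|=O(e^{-n})$.

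Add an orthogonal basis state $|\bot\rangle$. Put $\chi_\nu=\psi_\nu-|\bot\rangle$ and $\hat\chi_\nu=\hat\psi_\nu-|\bot\rangle$, and define

$$A_\nu=I-\chi_\nu\chi_\nu^\dagger,\qquad\hat A_\nu=I-\hat\chi_\nu\hat\chi_\nu^\dagger.$$

The operator $\hat A_\nu$ is a reflection that exchanges $|\bot\rangle$ and $\hat\psi_\nu$. The direct sums $A$ and $\hat A$ over $\nu$ satisfy $\|A-\hat A\|=O(e^{-n})$.

**Simulating the table with $\hat A$.** Keep one register for each $\nu$, initially in $|\bot\rangle$. To answer a query at $\nu$, apply $\hat A_\nu$ to that register, XOR its estimate into the answer register, and apply $\hat A_\nu$ again. With controlled swaps, this takes two uses of $\hat A$.

Conjugate the whole computation by $\bigotimes_\nu\hat A_\nu$. The registers now start in $\bigotimes_\nu\hat\psi_\nu$ and are only read in the computational basis. Measuring them at the start does not change the output distribution. So this circuit, with $2d$ uses of $\hat A$, runs $\mathcal B$ exactly on a random table whose entries are all accurate.

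**Decomposing $A$.** Given $(\nu,y,\ell)$, prepare a fresh copy of $\phi_\nu$, apply the phase $-1$ if its pair exceeds $(y,\ell)$, and undo the preparation. This is a Hermitian unitary with two calls, and its zero-ancilla block is $2R_\nu-1$. By Proposition 3.5, the vector

$$v_t=\mathsf T_t(2R_\nu-1)\phi_\nu$$

is the zero-ancilla output of a circuit with $2t+1$ calls.

We have $\chi_\nu=\sum_tw_tv_t-|\bot\rangle$. Treat the last summand as one more term with $t=0$. Each $\pm v_tv_{t'}^\dagger$ is a block of a circuit with at most $\tau=2(t+t'+1)$ calls. To build it, run the inverse circuit for $v_{t'}$, flag the projector onto $|0\rangle$, and run the circuit for $v_t$, using separate ancillas.

Thus $A$ is a sum of such blocks with weights $|w_tw_{t'}|$, plus the identity. The weights do not depend on $\nu$. Put $\beta=b/2$. Since $\tau\le2(1+t)(1+t')$, Lemma A.1 gives the hypotheses of Lemma A.2 with

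$$\lambda_0=O(1),\qquad K=Ce^{2B},\qquad\eta=O(e^{-n}).$$

**Error and cost.** Lemma A.2 gives error $O((d+H)e^{-n})=O(de^{-n})$, which is at most $\delta$ for large $C_0$.

If $B=1$, then $\ln(1+\beta K^C)=O(\beta)$, and the cost is $O(d+nH)$. If $B\ge2$, then $d\ln(1+\beta K^C)=O(dB)=O(n)$, and the cost is $O(nH)$. Finally,

$$nH=O\big(k\log(2d)+\log^2(2d)\big)=O(d+k\log(2d)).\qquad∎$$

### B.2. Upper bounds (Propositions 4.3 and 4.4, Corollary 4.5, Theorem 4.6)

*Proof of Proposition 4.3.* If at most $b$ of $n$ items are marked, all can be found with certainty in $O(\sqrt{nb})$ queries (de Wolf, 2008). Run Proposition 3.4 for $t=\min(b,n),\dots,1$, checking each output and unmarking it. By induction, at most $t$ marked items remain before run $t$. The costs sum to $O(\sqrt{nb})$, which also covers reading the outputs.

Fix a level $l$. In one group, let $Y$ count the entries among the first $2^l$ that are smaller than all of the first $2^{l-1}$. The event $Y\ge y$ requires the $y$ smallest of these $2^l$ entries to lie in the second half. Hence $\Pr[Y\ge y]\le2^{-y}$ and $\mathbb E(3/2)^Y\le4$.

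The groups are independent. So the sum of their counts exceeds $b_l$ with probability at most

$$4^J(2/3)^{b_l}\le\delta\,5^{-(l_*-l+1)}.$$

These probabilities sum to at most $\delta/4$. Outside these events, induction on $l$ shows that all records are correct. The cost is

$$J+\sum_lO\big(\sqrt{J2^lb_l}\big)=O\big(\sqrt{JN(J+k)}\big).\qquad∎$$

*Proof of Proposition 4.4.* Use Algorithm 2, or read the whole table if that is cheaper. Then $d\le JN$ and $d=O(J\sqrt N+\sqrt{JNk})$. Apply Proposition 4.2 with error $\delta/2$. On an $\varepsilon$-accurate table, each group's minimum is within $\varepsilon$ of the true minimum, and its index is $2\varepsilon$-optimal. ∎

*Proof of the upper bound in Theorem 4.6.* Defer the measurements in Proposition 3.3 and control the circuit on $(s,a,i)$. This gives an $(\varepsilon/2)$-estimator that costs $O(\sigma/\varepsilon)$ queries, for any $\varepsilon\le\sigma$. Apply Proposition 4.4. ∎

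*Proof of Corollary 4.5.* The preceding algorithm, with $J=1$ and $\delta=1/3$, gives an $\varepsilon$-estimator for the numbers $-Q^{\rm rob}(s,a;V)$ at cost $O(\sigma\sqrt N/\varepsilon)$. Apply Proposition 4.4 to $|\mathcal S|$ groups of size $|\mathcal A|$. ∎

### B.3. Lower bound (Theorem 4.6)

We use two classical facts (Boas, 1954; Ransford, 1995).

- **(F1)** Let $F$ be entire of exponential type at most $D$, with $|F|\le1$ on $\mathbb R$. Then $|F^{(j)}|\le D^j$ on $\mathbb R$, and $|F(\zeta)|\le e^{D|\operatorname{Im}\zeta|}$ on $\mathbb C$.
- **(F2)** Let $F$ be analytic with $|F|\le1$ on the upper half-plane. Suppose it extends continuously to a finite union $I$ of real intervals, with $|F|\le\delta$ there. Then $|F(\mathrm iy)|\le\delta^\omega$ for $y>0$, where $\omega=\frac1\pi\int_I\frac{y\,dt}{t^2+y^2}$.

*Proof.* **The instances.** Rescale so that $2\sigma=1$, and hence $\varepsilon\le1/64$. Use two next states with known returns $0$ and $1$. Assumption 4.1 then holds, and $U_R,U_V$ carry no information about the instance.

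Put $m=JN$. For $x\in\mathbb R^m$, let $U_P$ act for candidate $\nu$ as the rotation by $\pi/4-x_\nu$. For $x\in[-\pi/4,\pi/4]^m$ this is a valid environment with means $\mu(x_\nu)$, where $\mu(t)=(1-\sin2t)/2$.

Put $h=5\varepsilon$. Then $\mu(h/2)-\mu(h)\ge\frac h2\cos2h>2\varepsilon$. Let $\mu_*$ be the midpoint of $\mu(h/2)$ and $\mu(h)$.

Consider a correct algorithm with $T$ queries. Let $p(x)$ be the probability that all reported values exceed $\mu_*$. For $x\in[-\pi/4,\pi/4]^m$,

$$p(x)\ge1-\delta\ \text{ if }\max_\nu x_\nu\le h/2,\qquad p(x)\le\delta\ \text{ if }\max_\nu x_\nu\ge h.\tag{2}$$

Each oracle entry is affine in $e^{\pm\mathrm ix_\nu}$ for one $\nu$. So $p$ is a trigonometric polynomial whose frequency vectors have $\ell_1$-norm at most $D:=2T$. Also $0\le p\le1$ on all of $\mathbb R^m$. Applying (F1) along lines gives, for real vectors $u$ and $v$,

$$|p(u+\mathrm iv)|\le e^{D\|v\|_\infty},\qquad|1-p(u+\mathrm iv)|\le e^{D\|v\|_\infty}.\tag{3}$$

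Since $p(0)-p(h,0,\dots,0)\ge1/3$, (F1) also gives $Dh\ge1/3$.

**Step 1: the term $k\log(2m)$.** We find a complex point at which both $p$ and $1-p$ would be small if $D$ were too small. Let $H_m=\sum_{l\le m}1/l$ and $\rho=2h/H_m$. Define a curve and a set by

$$x_j(\zeta)=\rho\sum_{l=1}^j\frac1{\zeta-l}\quad(1\le j\le m),\qquad I=\bigcup_{m/2\le j\le m}\big[j+\tfrac14,\,j+\tfrac34\big].$$

Let $\zeta$ lie in the interval of $I$ with index $j$. Then $x_j(\zeta)\ge\rho H_j\ge\rho H_m/2=h$. The positive terms $1/(\zeta-l)$ sum to at most $4H_m$, and so do the absolute values of the negative terms. Hence $\|x(\zeta)\|_\infty\le8h<\pi/4$. By (2), $p(x(\zeta))\le\delta$ on $I$.

In the upper half-plane every $1/(\zeta-l)$ has negative imaginary part, so $\|\operatorname{Im}x(\zeta)\|_\infty=-\operatorname{Im}x_m(\zeta)$. By (3), the analytic function

$$p(x(\zeta))\,e^{-\mathrm iDx_m(\zeta)}$$

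has modulus at most $1$ there. On $I$ its modulus is at most $\delta$.

The set $I\subset[0,2m]$ has length at least $m/4$. At $\zeta_0=8m\mathrm i$, its weight in (F2) is therefore at least $1/(34\pi)>1/110$. Also $\|x(\zeta_0)\|_\infty\le\rho/8$. Thus

$$|p(x(\zeta_0))|\le e^{D\rho/8}\delta^{1/110}.\tag{4}$$

Write $x(\zeta_0)=u+\mathrm iv$ with $u,v$ real. For $\xi\in[-1,1]$ we have $\|u+\xi v\|_\infty\le\rho/4\le h/2$. By (2) and (3), the function

$$(1-p(u+\xi v))\,e^{\mathrm iD\rho\xi/8}$$

has modulus at most $1$ on the upper half-plane and at most $\delta$ on $[-1,1]$. Applying (F2) at $\xi=\mathrm i$ gives

$$|1-p(x(\zeta_0))|\le e^{D\rho/8}\delta^{1/2}.\tag{5}$$

Adding (4) and (5) gives $1\le2e^{D\rho/8}\delta^{1/110}$. Consequently,

$$Dh\ge4H_m(k/110-\ln2)\ge kH_m/55\qquad\text{for }k\ge160.\tag{6}$$

Together with $Dh\ge1/3$, this shows that $k=O(Dh)$ for all $k$.

**Step 2: the term $\sqrt{mk}$.** Let $X\in\{0,1\}^m$ have independent Bernoulli($\theta$) coordinates. Expand

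$$\mathbb E\,p(\xi X)=\sum_{j=0}^mc_j(\xi)\,\mathsf T_j(2\theta-1).$$

The left side lies in $[0,1]$ for $\theta\in[0,1]$ and real $\xi$. By the integral formula for Chebyshev coefficients, each $c_j$ is a trigonometric polynomial of degree at most $D$ with $|c_j|\le2$ on $\mathbb R$.

The Taylor coefficient of $\xi^l$ on the left is the expectation of a polynomial of degree $l$ in $X$. It therefore has degree at most $l$ in $\theta$. So $c_j$ vanishes to order at least $j$ at $0$. Taylor's theorem and (F1) give

$$|c_j(h)|\le2(Dh)^j/j!\le2e^{-j}\qquad(j\ge e^2Dh).$$

Set $\xi=h$, and let $G(\theta)$ be the expansion truncated at degree $\ell=\lceil e^2Dh+k+4\rceil$. The truncation error on $[0,1]$ is at most $\delta/40$.

Put $\theta_0=(k+4)/m$. If $\theta_0>1/2$, then $\sqrt{mk}=O(k)=O(Dh)$. Otherwise, (2) and $\Pr[X=0]\le e^{-m\theta}$ give

$$G(0)\ge0.65,\qquad|G(\theta)|\le1.05\,\delta\quad\text{for }\theta\in[\theta_0,1].$$

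The extremal property of Chebyshev polynomials now yields

$$\delta^{-1/2}\le\frac{0.65}{1.05\,\delta}\le\mathsf T_\ell\Big(\frac{1+\theta_0}{1-\theta_0}\Big)\le\Big(\frac{1+\sqrt{\theta_0}}{1-\sqrt{\theta_0}}\Big)^{\ell}\le e^{3\ell\sqrt{\theta_0}}.$$

Hence $\ell\ge\sqrt{mk}/14$. Since $\ell=O(Dh)$, in both cases

$$Dh=\Omega(\sqrt{mk}).\tag{7}$$

For $k<160$, (7) implies $Dh=\Omega(k\log(2m))$. With (6), that bound holds for all $k$.

**Step 3: the term $J\sqrt N$.** For $y\in\{0,\dots,N\}^J$, set $x_{(j,i)}=h$ if $y_j=i$, and $x_{(j,i)}=0$ otherwise. Give $y$ the weight $w_y=\prod_jw(y_j)$, where $w(0)=2^{-1/2}$ and $w(i)=(2N)^{-1/2}$ for $i\ge1$. Then $\sum_yw_y^2=1$.

Write $y\sim y'$ if they differ in exactly one coordinate $j$, where their values are $0$ and some $i\ge1$. Let $\psi_y$ be the algorithm's state on input $y$, with measurements deferred. Sum over ordered pairs to define

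$$\mathcal W=\sum_{y\sim y'}w_yw_{y'}|\langle\psi_y|\psi_{y'}\rangle|.$$

Initially $\mathcal W=J\sqrt N$. At the end, the $j$-th reported value distinguishes $y$ from $y'$ with error at most $1/3$. Hence $\mathcal W\le\frac{2\sqrt2}3J\sqrt N$ at the end.

Let $\Pi_{j,i}$ project onto query index $(j,i)$. The oracles for $y\sim y'$ differ only there, by a rotation through angle $h$. So one query changes their overlap by at most $h\|\Pi_{j,i}\psi_y\|\,\|\Pi_{j,i}\psi_{y'}\|$. Distinct neighbors of $y$ correspond to distinct pairs $(j,i)$. By the arithmetic–geometric mean inequality, one query changes $\mathcal W$ by at most

$$h\sum_yw_y^2\sum_{j,i}\|\Pi_{j,i}\psi_y\|^2\le h.$$

Thus $Th=\Omega(J\sqrt N)$.

Combining the three steps and undoing the rescaling gives

$$T=\Omega\Big(\frac\sigma\varepsilon\big(J\sqrt N+\sqrt{JNk}+k\log(2JN)\big)\Big).$$

**Selection only.** Let $J=1$ and $N\ge2$. Fix the last candidate to have mean $\mu_*$, and let $p$ be the probability of selecting it. Then (2) holds for the remaining $m=N-1$ coordinates. Steps 1 and 2 give the claimed bound. ∎
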